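\documentclass{amsart}

\numberwithin{equation}{section}

\newcommand{\mF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\wG}{\widetilde{G}}
\newcommand{\wD}{\widetilde{D}}
\newcommand{\wN}{\widetilde{N}}
\DeclareMathOperator{\inv}{inv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The $\nu$-metric over $QA$]{The $\nu$-metric over $QA$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ball and Sasane extended Vinnicombe's $\nu$-metric to plants having
normalized left and right coprime factorizations over $QA$, the algebra
of analytic quasicontinuous functions. They proved that it is a metric,
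and that it bounds the loss of stability margin when the plant is
changed. We give a short direct proof of their theorem. The distance is
written as a minimum over a semigroup of contractions, after which the
triangle inequality takes one line and the margin estimate is a Neumann
series. No factorization of the controller is needed.
\end{abstract}

\maketitle

\section{Introduction}

Let $R$ be a commutative integral domain with identity, whose elements
play the role of stable transfer functions, and let $\mF(R)$ be its field
of fractions. A controller $C\in\mF(R)^{m\times p}$ {\em stabilizes} a
plant $P\in\mF(R)^{p\times m}$ if $\det(I-CP)\neq0$ and all entries of
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}
\begin{bmatrix}-C& I\end{bmatrix}
$$
lie in $R$. Since a model $P_0$ of a plant is never exact, {\em robust
stabilization} asks for a controller that works for every $P$ near $P_0$.
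For rational plants, Vinnicombe \cite{Vin} made ``near'' precise by means
of his $\nu$-{\em metric} $d_\nu$, which satisfies
\begin{equation}\label{eq_robust}
\mu_{P,C}\geq\mu_{P_0,C}-d_\nu(P_0,P).
\end{equation}
Here the {\em stability margin} $\mu_{P,C}$ is $\|H(P,C)\|_\infty^{-1}$
if $C$ stabilizes $P$, and $0$ if it does not.

Ball and Sasane \cite{BalSas} extended the metric and
\eqref{eq_robust} to rings satisfying four axioms (A1)--(A4). In
\cite{BalSas2} they checked these axioms for the ring $QA$ of analytic
quasicontinuous functions. Their main result
\cite[Corollary~3.5]{BalSas2} is that $d_\nu$ is a metric on the plants
with normalized left and right coprime factorizations over $QA$, and that
\eqref{eq_robust} holds for such plants and for controllers with such
factorizations. Later extensions to $H^\infty$, which use a different
index \cite{Sas2,FreSas}, also rest on the abstract theorem of
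\cite{BalSas}.

The existing proof thus has two parts. The abstract part
\cite[Sections~3 and~4]{BalSas} estimates largest and smallest singular
values on a maximal ideal space and converts them into angles. It splits
the triangle inequality into two cases, and extracts \eqref{eq_robust}
from an inequality between arcsines, obtained by a second argument of the
same kind. The concrete part \cite{BalSas2} uses Douglas's description of
the Toeplitz index by harmonic extensions, the argument principle, and a
comparison of two matrix norms.

We prove the theorem without any of these steps, and for arbitrary
controllers over $\mF(QA)$. The proof rests on the formula
\begin{equation}\label{eq_intro}
d_\nu(P_1,P_2)=\min_{Q\in\Sigma}\|G_1-G_2Q\|_\infty ,
\end{equation}
where $G_k$ is the column formed by the normalized right coprime factors
of $P_k$, and $\Sigma$ is a set of contractions closed under products. The
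triangle inequality comes from multiplying two minimizers. For
\eqref{eq_robust}, the controller supplies a stable left inverse of $G_0$
of norm $1/\mu_{P_0,C}$, which we apply to $G_0-GQ$. (The sharper arcsine
inequality \cite[Theorem~4.6]{BalSas} is not part of the theorem of
\cite{BalSas2}, and we do not reprove it.)

The ingredients have a history. Formulas like \eqref{eq_intro}, with no
bound on $Q$, go back to Georgiou \cite{Geo} for the gap metric and to
Vinnicombe \cite{Vin} for the rational $\nu$-metric. The closest earlier
work is Sasane's version for scalar plants over an algebra of Laplace
transforms \cite[Proposition~3.6]{Sas}, and our proof of \eqref{eq_intro}
adapts his. He uses the formula to compare topologies, and quotes the
metric property and \eqref{eq_robust} from \cite{BalSas}. Restricting to
contractions in order to get a triangle inequality is the device behind
Vidyasagar's graph metric \cite{Vid}, and small gain arguments for
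perturbed coprime factors are classical \cite{VidKim}. Our contribution is
to combine these ideas into a direct proof of the whole theorem.

The note is arranged as follows:
\begin{enumerate}
\item Section~\ref{section_recap} fixes the notation and recalls the
definition of $d_\nu$.
\item Section~\ref{section_QA} contains the proof.
\item Section~\ref{section_remarks} has three remarks on its scope, none
of which is used in the proof.
\end{enumerate}

\section{Recap of the $\nu$-metric}\label{section_recap}

\noindent{\bf The algebras $QC$ and $QA$:} We regard the Hardy spaces
$H^\infty$ and $H^2$ as spaces of functions on the unit circle $\mT$. By
Sarason's theorem, $H^\infty+C(\mT)$ is a closed subalgebra of
$L^\infty(\mT)$; see \cite[Chapter~6]{Dou}. Hence
$$
QC:=\{f: f,\overline{f}\in H^\infty+C(\mT)\}
$$
is a unital $C^*$-subalgebra of $L^\infty(\mT)$. We put
$QA:=H^\infty\cap QC$, and write $\inv QC$ for the group of units of $QC$.
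For a matrix $M$ over $QC$, $M^*$ is the pointwise adjoint, and
$\|M\|=\|M\|_\infty$ is the essential supremum of the Euclidean operator
norm of $M(\zeta)$, $\zeta\in\mT$.

\medskip

\noindent{\bf The index $\iota$:} Let $\Pi$ be the orthogonal projection
of $L^2(\mT)$ onto $H^2$. The Toeplitz operator $T_f$ on $H^2$ is given by
$T_fh=\Pi(fh)$, and $\iota(f)$ denotes its Fredholm index when it is
Fredholm. We use only the basic facts of Fredholm theory
\cite[Chapter~5]{Dou}: an operator which is invertible modulo the compact
operators is Fredholm, and the index is additive on products, unchanged by
compact perturbations, locally constant, and changes sign on taking
adjoints.

\medskip

\noindent{\bf The set $\mS(QA,p,m)$:} This consists of the plants
$P\in\mF(QA)^{p\times m}$ that can be written as $P=ND^{-1}=\wD^{-1}\wN$,
with factors over $QA$, in such a way that
$$
G:=\begin{bmatrix}N\\ D\end{bmatrix}
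\quad\textrm{and}\quad
\wG:=\begin{bmatrix}-\wD&\wN\end{bmatrix}
$$
have the following properties: $G$ has a left inverse $Z$ over $QA$ and
$\wG$ has a right inverse over $QA$ ({\em coprimeness}), and $G^*G=I$,
$\wG\wG^*=I$ ({\em normalization}). A subscript on $P$ is inherited by all
these matrices.

For two such plants we have
\begin{equation}\label{eq_diff}
\wG_2G_1=\wD_2(P_2-P_1)D_1 .
\end{equation}
In particular $\wG G=0$. So the square matrix
$\begin{bmatrix}G&\wG^*\end{bmatrix}$ has orthonormal columns almost
everywhere, and is therefore unitary:
\begin{equation}\label{eq_unitary}
GG^*+\wG^*\wG=I .
\end{equation}
Note also that $\|G\|=\|\wG\|=1$, and that left multiplication by $G$ or
by $\wG^*$ preserves norms.

\begin{definition}[\cite{BalSas2}]\label{def_nu}
Let
$$
\Gamma:=\{A\in QC^{m\times m}:\det A\in\inv QC\textrm{ and }
\iota(\det A)=0\}.
$$
For $P_1,P_2\in\mS(QA,p,m)$, set
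$$
d_\nu(P_1,P_2):=
\begin{cases}
\|\wG_2G_1\|&\textrm{if }G_1^*G_2\in\Gamma,\\
1&\textrm{otherwise.}
\end{cases}
$$
\end{definition}

Clearly $0\leq d_\nu\leq1$. For now, each plant is understood to come with
a choice of factorizations. That the choice is immaterial will be part of
Theorem~\ref{thm_main}.

\section{The $\nu$-metric when $R=QA$}\label{section_QA}

We begin with the axioms (A1)--(A4), that is, with
\cite[Theorem~3.2]{BalSas2}. The argument for (A3) is the standard one.
For (A4), it is enough to notice that an injective operator of index zero
is onto.

\begin{proposition}\label{prop_axioms}
The following hold.
\begin{itemize}
\item[(A1)] $QA$ is a commutative integral domain with identity.
\item[(A2)] $QC$ is a unital commutative semisimple Banach algebra with
the involution $f\mapsto\overline f$, and it contains $QA$.
\item[(A3)] $\iota:\inv QC\to\mZ$ is a well-defined, locally constant
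group homomorphism, and $\iota(\overline f)=-\iota(f)$.
\item[(A4)] If $f\in QA\cap\inv QC$, then $1/f\in QA$ if and only if
$\iota(f)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(A1) and (A2) hold because $QA$ is a unital subring of $H^\infty$ and $QC$
is a commutative $C^*$-algebra.

The operator $h\mapsto(I-\Pi)(fh)$ from $H^2$ to $L^2$ has norm at most
$\|f\|$. It is zero if $f\in H^\infty$, and has finite rank if $f$ is a
trigonometric polynomial. So it is compact for all $f\in H^\infty+C(\mT)$.
Since $(T_{gf}-T_gT_f)h=\Pi\big(g\,(I-\Pi)(fh)\big)$, the operator
$T_{gf}-T_gT_f$ is compact for $f,g\in QC$. Thus for $f\in\inv QC$,
$T_{1/f}$ is an inverse of $T_f$ modulo the compact operators, and $\iota$
is well-defined and additive. The rest of (A3) follows from
$\|T_f\|\leq\|f\|$ and $T_{\overline f}=T_f^*$.

For $f\in QA\cap\inv QC$, the operator $T_f$ is multiplication by $f$, and
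so it is injective. Hence $\iota(f)=0$ if and only if $fH^2=H^2$. This
says that $1/f\in H^2\cap QC=QA$, which proves (A4).
\end{proof}

By Cramer's rule and (A3), $\Gamma$ is a group which is closed under
adjoints. By Cramer's rule and (A4),
\begin{equation}\label{eq_units}
A\in QA^{m\times m}\textrm{ is invertible over }QA
\quad\Longleftrightarrow\quad A\in\Gamma .
\end{equation}
We now define
$$
\Sigma:=\{Q\in\Gamma:\|Q\|\leq1\}\cup\{0\},
$$
and note that $\Sigma$ is closed under multiplication.

\begin{lemma}\label{lemma_neumann}
Let $A\in QC^{m\times m}$ and $Q\in\Sigma$. If $\|I-AQ\|\leq r<1$, then
$A\in\Gamma$ and $\|A^{-1}\|\leq1/(1-r)$.
\end{lemma}

\begin{proof}
By the Neumann series, $B_t:=I-t(I-AQ)$ is invertible over $QC$ for
$0\leq t\leq1$, with $\|B_t^{-1}\|\leq1/(1-r)$. By (A3),
$\iota(\det B_t)$ is independent of $t$, and it is $0$ at $t=0$. So
$AQ=B_1\in\Gamma$. In particular $Q\neq0$, whence $Q\in\Gamma$ and
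$A\in\Gamma$. Finally, $A^{-1}=QB_1^{-1}$.
\end{proof}

\begin{lemma}\label{lemma_min}
For $P_1,P_2\in\mS(QA,p,m)$,
$$
d_\nu(P_1,P_2)=\min_{Q\in\Sigma}\|G_1-G_2Q\| .
$$
\end{lemma}

\begin{proof}
First, the value $d_\nu(P_1,P_2)$ is attained. If
$G_1^*G_2\notin\Gamma$, take $Q=0$. If $G_1^*G_2\in\Gamma$, take
$Q=G_2^*G_1\in\Sigma$; then $G_1-G_2Q=\wG_2^*\wG_2G_1$ by
\eqref{eq_unitary}, and this has norm $\|\wG_2G_1\|$.

Now let $Q\in\Sigma$ be arbitrary, and put $E:=G_1-G_2Q$. To show that
$d_\nu(P_1,P_2)\leq\|E\|$, we may assume that $\|E\|<1$. Then
$\|I-G_1^*G_2Q\|=\|G_1^*E\|<1$, and so $G_1^*G_2\in\Gamma$ by
Lemma~\ref{lemma_neumann}. As $\wG_2G_2=0$, we obtain
$d_\nu(P_1,P_2)=\|\wG_2G_1\|=\|\wG_2E\|\leq\|E\|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
The function $d_\nu$ does not depend on the choice of normalized coprime
factorizations, and it is a metric on $\mS(QA,p,m)$. For all
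$P_0,P\in\mS(QA,p,m)$ and all $C\in\mF(QA)^{m\times p}$, in particular for
all $C\in\mS(QA,m,p)$,
$$
\mu_{P,C}\geq\mu_{P_0,C}-d_\nu(P_0,P).
$$
\end{theorem}

\begin{proof}
{\em The triangle inequality.} Let $Q,Q'\in\Sigma$ be minimizers in
Lemma~\ref{lemma_min} for $(P_1,P_2)$ and $(P_2,P_3)$, respectively. Then
$Q'Q\in\Sigma$ and $\|Q\|\leq1$, so
$$
d_\nu(P_1,P_3)\leq\|(G_1-G_2Q)+(G_2-G_3Q')Q\|
\leq d_\nu(P_1,P_2)+d_\nu(P_2,P_3).
$$

{\em Symmetry.} Put $A:=G_1^*G_2$. If $A\notin\Gamma$, then
$A^*\notin\Gamma$, and both distances are $1$. Otherwise
\eqref{eq_unitary} gives
$$
d_\nu(P_1,P_2)^2=\|I-AA^*\|,\qquad d_\nu(P_2,P_1)^2=\|I-A^*A\|.
$$
These norms agree, since $I-AA^*$ and $I-A^*A$ are pointwise Hermitian,
and are similar via $A$.

{\em Distance zero.} If $d_\nu(P_1,P_2)=0$, then $P_1=P_2$ by
\eqref{eq_diff}. Conversely, let $P_1=P_2$, with possibly different
factorizations. Then $G_1=G_2U$ with $U:=D_2^{-1}D_1$. Both $U=Z_2G_1$ and
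$U^{-1}=Z_1G_2$ have entries in $QA$, and $\|U\|=\|G_2U\|=1$. So
$U\in\Sigma$ by \eqref{eq_units}, and $d_\nu(P_1,P_2)=0$ by
Lemma~\ref{lemma_min}. By the triangle inequality, changing the
factorizations therefore never changes $d_\nu$. Hence $d_\nu$ is a metric
on $\mS(QA,p,m)$.

{\em The stability margin.} Write $\mu:=\mu_{P_0,C}$ and
$d:=d_\nu(P_0,P)$. We may assume that $d<\mu$, and then $C$ stabilizes
$P_0$. Over $\mF(QA)$, define
$$
W:=D_0^{-1}(I-CP_0)^{-1},\qquad L:=W\begin{bmatrix}-C&I\end{bmatrix}.
$$
Then
$$
H(P_0,C)=G_0L,\qquad LG_0=I,\qquad LG=W(I-CP)D .
$$
The first identity shows that $L=Z_0H(P_0,C)$ has entries in $QA$, and
that $\|L\|=1/\mu$. Let $Q\in\Sigma$ satisfy $\|G_0-GQ\|=d$. By the second
identity,
$$
\|I-LGQ\|=\|L(G_0-GQ)\|\leq d/\mu<1 .
$$
By Lemma~\ref{lemma_neumann} and \eqref{eq_units}, $LG$ is invertible over
$QA$, with $\|(LG)^{-1}\|\leq1/(1-d/\mu)$. The third identity now shows
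that $\det(I-CP)\neq0$, and that
$$
H(P,C)=GD^{-1}(I-CP)^{-1}W^{-1}L=G(LG)^{-1}L .
$$
So $C$ stabilizes $P$, and
$$
\|H(P,C)\|\leq\frac{1}{1-d/\mu}\cdot\frac1\mu=\frac1{\mu-d}.
$$
This is the required inequality.
\end{proof}

\section{Remarks}\label{section_remarks}

\begin{remark}[Vinnicombe's condition]
For plants over $H^\infty$, the candidate from \cite{Vin} considered in
\cite{BalSas2} replaces the condition $G_1^*G_2\in\Gamma$ in
Definition~\ref{def_nu} by
\begin{equation}\label{eq_block}
\textrm{the block Toeplitz operator }T_{G_1^*G_2}
\textrm{ is Fredholm of index }0.
\end{equation}
As noted in \cite{BalSas2}, the two conditions agree over $QA$. Indeed,
for a square matrix $\Phi$ over $H^\infty+C(\mT)$, the operator $T_\Phi$
is Fredholm if and only if $\det\Phi$ is invertible in $H^\infty+C(\mT)$,
and its index is then $\iota(\det\Phi)$ \cite{Dou2}. Moreover, an element
of the $C^*$-algebra $QC$ which is invertible in $L^\infty(\mT)$ lies in
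$\inv QC$.
\end{remark}

\begin{remark}[The abstract setting]
The proof is not short because of any special feature of $QA$. Suppose
that $R\subset S$ satisfy (A1)--(A4) of \cite{BalSas}, and that the
Gelfand transform of $S$ turns the involution into complex conjugation.
Then the proofs of Lemmas~\ref{lemma_neumann} and~\ref{lemma_min} and of
Theorem~\ref{thm_main} remain valid, with norms and pointwise statements
read on the maximal ideal space of $S$. In Lemma~\ref{lemma_neumann} one
sums the Neumann series pointwise, and $\det B_t$ is invertible because
its Gelfand transform has no zeros.
\end{remark}

\begin{remark}[Failure over $H^\infty$]
It is left undecided in \cite{BalSas2} whether \eqref{eq_block} yields a
metric when $QA$ is replaced by $H^\infty$. It does not, even for $p=m=1$.
We use the Douglas--Rudin theorem \cite{DouRud} that every unimodular
function in $L^\infty(\mT)$ is a uniform limit of quotients of inner
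functions, and the fact that $T_g$ is invertible if $\operatorname{Re}g$
has a positive lower bound.

Let $\varphi(e^{it}):=e^{it/3}$ for $|t|<\pi$, so that
$\operatorname{Re}\varphi\geq1/2$ and
$\overline z\varphi^2=\overline\varphi$. Choose inner functions $u,v$ such
that $\psi:=\overline uv$ satisfies $\|\psi-\varphi\|<1/8$. With
$\epsilon:=1/5$, $c:=(1+\epsilon^2)^{-1/2}$ and
$(b_1,b_2,b_3):=(u^2,uv,v^2)$, put
$$
P_k:=\frac{\epsilon}{b_k},\qquad
G_k:=c\begin{bmatrix}\epsilon\\ b_k\end{bmatrix},\qquad
\wG_k:=c\begin{bmatrix}-b_k&\epsilon\end{bmatrix}.
$$
These are normalized coprime factorizations over $H^\infty$, and
$\|\wG_kG_j\|\leq2\epsilon$. The real part of
$G_1^*G_2=G_2^*G_3=c^2(\epsilon^2+\psi)$ has a positive lower bound, so
the distances from $P_1$ to $P_2$ and from $P_2$ to $P_3$ are at most
$2/5$. On the other hand, $G_1^*G_3=c^2gz$, where
$g:=\overline z(\epsilon^2+\psi^2)$ satisfies
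$\|g-\overline\varphi\|\leq1/25+1/4<1/2$. Thus $T_g$ is invertible, and
$T_{G_1^*G_3}=c^2T_gT_z$ has index $-1$. The distance from $P_1$ to $P_3$
is therefore $1$, and the triangle inequality fails.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BalSas}
J.A. Ball and A.J. Sasane.
Extension of the $\nu$-metric.
{\em Complex Analysis and Operator Theory}, 6:65--89, 2012.
arXiv:1003.0108.

\bibitem{BalSas2}
J.A. Ball and A.J. Sasane.
Extension of the $\nu$-metric: the $H^\infty$ case.
arXiv:1010.1843, 2010.

\bibitem{Dou}
R.G. Douglas.
{\em Banach Algebra Techniques in Operator Theory}.
Second edition, Springer, New York, 1998.

\bibitem{Dou2}
R.G. Douglas.
{\em Banach Algebra Techniques in the Theory of Toeplitz Operators}.
CBMS Regional Conference Series in Mathematics 15, American Mathematical
Society, 1973.

\bibitem{DouRud}
R.G. Douglas and W. Rudin.
Approximation by inner functions.
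{\em Pacific Journal of Mathematics}, 31:313--320, 1969.

\bibitem{FreSas}
M. Frentz and A. Sasane.
Reformulation of the extension of the $\nu$-metric for $H^\infty$.
{\em Journal of Mathematical Analysis and Applications}, 401, no.~2, 2013.
arXiv:1210.0402.

\bibitem{Geo}
T.T. Georgiou.
On the computation of the gap metric.
{\em Systems \& Control Letters}, 11:253--257, 1988.

\bibitem{Sas}
A. Sasane.
The new $\nu$-metric induces the classical gap topology.
arXiv:1012.0427, 2010.

\bibitem{Sas2}
A. Sasane.
Extension of the $\nu$-metric for stabilizable plants over $H^\infty$.
{\em Mathematical Control and Related Fields}, 2:29--44, 2012.
arXiv:1107.5928.

\bibitem{Vid}
M. Vidyasagar.
The graph metric for unstable plants and robustness estimates for feedback
stability.
{\em IEEE Transactions on Automatic Control}, 29:403--418, 1984.

\bibitem{VidKim}
M. Vidyasagar and H. Kimura.
Robust controllers for uncertain linear multivariable systems.
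{\em Automatica}, 22:85--94, 1986.

\bibitem{Vin}
G. Vinnicombe.
Frequency domain uncertainty and the graph topology.
{\em IEEE Transactions on Automatic Control}, 38:1371--1383, 1993.

\end{thebibliography}

\end{document}
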